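\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{problem}[theo]{Problem}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Av}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sclr}[1]{\langle#1\rangle}
\newcommand{\prox}[1]{{\rm Prox}_{#1}}
\newcommand{\ddt}{\,{\rm d}t}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
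\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A sharp threshold for the global convergence of Douglas-Rachford splitting in nonconvex stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study nonconvex, control-constrained optimal control problems on a finite scenario tree with $S$ scenarios, time step $h$ and transition probabilities at most $1/N$, $N\ge2$, whose nodes carry independently sampled Gaussian disturbances of intensity $\sigma$. If $\sigma^2/h$ exceeds a constant multiple of $1+\log\log S/\log N$, then with high probability the sampled problem has exactly one stationary point. The Douglas-Rachford splitting algorithm then converges to the global minimizer from every feasible initial point, at a linear rate that does not depend on the tree. No convexity in the state and no restriction on the horizon are needed. The threshold is sharp up to constants: below it, a fixed scalar problem has at least $2^{S^{1/10}}$ non-global local minimizers with high probability.
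\end{abstract}

\tableofcontents

\section{Introduction}

This work asks when scenario decomposition computes the \emph{global} minimum of a nonconvex, continuous-time stochastic optimal control problem. Caffier, Malisani and Pfeiffer \cite{CMP} proved that, on a finite scenario tree, the Douglas-Rachford iterates have strong cluster points and that these points are stationary. They also observed a linear rate in a numerical test. Stationary points can however be numerous and suboptimal. We determine, up to constants, when random sampling of the tree rules this out.

After fixing some notations, we state the problem in Subsection~\ref{subsec:problem} and discuss what is known about its stationary points. The algorithm is recalled in Subsection~\ref{subsec:drs}, and our two theorems are stated in Subsection~\ref{subsec:main}.

\subsection{Notations}

On $\R^n$, we write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $B(y,t)$ for the open ball and $\vol$ for the Lebesgue measure. The components of a map $F$ are $F^i$, and its Lipschitz constant is $\Lip(F)$. Logarithms are natural.

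\paragraph*{Stationarity and proximal operator}
Let $\phi=\phi_1+\phi_2$ be defined on a Hilbert space, with $\phi_1$ continuously differentiable and $\phi_2$ proper, convex and lower semicontinuous (lsc). Its regular subdifferential is $\hat\partial\phi=\nabla\phi_1+\partial\phi_2$, and $u$ is \emph{stationary} when $0\in\hat\partial\phi(u)$. We use the convention $\dist(0,\emptyset)=+\infty$. For $\gamma>0$, $\prox{\gamma\phi_i}(u)$ is the set of minimizers of $\phi_i+\frac1{2\gamma}\norm{\cdot-u}^2$.

\paragraph*{Scenario trees}
Let $T>0$, $J\ge3$, $h=T/J$ and $\tau_j=jh$. A scenario tree is a finite rooted tree with generations $\mathcal V_0=\{o\},\mathcal V_1,\dots,\mathcal V_{J-1}$. Its leaves, also called scenarios, are the $S$ nodes of $\mathcal V_{J-1}$. A node $\nu\in\mathcal V_j$ is attached to the time interval $I_\nu=[\tau_j,\tau_{j+1}]$. Its parent is $\nu^-$, and $\sum_c$ denotes a sum over its children. A child $c$ has a transition probability $\pi_c>0$, with $\sum_c\pi_c=1$, and $\mu_\nu$ is the probability of reaching $\nu$. We assume that
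\[
\pi_c\le 1/N\quad\text{for every }c,\qquad\text{for some real }N\ge2 .
\]
In particular $S\ge2^{J-1}$ and the tree has at most $2S$ nodes.

\subsection{Optimal control on a sampled scenario tree}
\label{subsec:problem}

\paragraph*{Problem formulation}
Let $\sigma\in(0,1]$, and attach to each node, the root included, an independent standard Gaussian vector $\xi_\nu\in\R^n$. These vectors are drawn once, before the optimization. The symbols $\PP$ and $\E$ always refer to this draw.

\begin{problem}
\label{pb:main}
Given $x_0\in\R^n$, minimize over the controls $u_\nu\in L^2(I_\nu;\R^m)$ the cost
\[
\sum_\nu\mu_\nu\int_{I_\nu}\Big(\ell_0^\nu(u_\nu)+\ell_1^\nu(x_\nu)+\psi^\nu(u_\nu)\Big)\ddt
+\sum_{\omega\in\mathcal V_{J-1}}\mu_\omega\, g^\omega(x_\omega(T)),
\]
where $x_o(0)=x_0$, every other $x_\nu$ starts from the final value of $x_{\nu^-}$, and
\[
\dot x_\nu=f_0^\nu(x_\nu)+f_1^\nu(x_\nu)u_\nu+\sigma h^{-1/2}\xi_\nu\quad\text{on }I_\nu .
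\]
\end{problem}

\begin{assump}
\label{ass:main}
The tree and the data are deterministic. There is $M\ge1$ such that, at every node:
\begin{itemize}
\item Regularity: $f_0^\nu$, $f_1^\nu$, $\ell_1^\nu$ and $g^\nu$ have derivatives that are bounded by $M$ and $M$-Lipschitz. Moreover $|f_1^\nu|\le M$.
\item Control cost: $\ell_0^\nu$ is $1/M$-strongly convex, $\nabla\ell_0^\nu$ is $M$-Lipschitz and $|\nabla\ell_0^\nu(0)|\le M$.
\item Constraints: $\psi^\nu$ is proper, convex and lsc, and its domain lies in $\{|u|\le M\}$.
\end{itemize}
\end{assump}

This is the structure considered in \cite{CMP}, with global bounds in place of local ones and with an additive disturbance. Along a scenario, the integral of the disturbance is the piecewise linear interpolation of a Brownian motion of intensity $\sigma$. On the uniform $N$-ary tree, Problem~\ref{pb:main} is thus a conditional sampling approximation \cite{Shapiro} of a controlled diffusion. The tree and the node data are otherwise arbitrary, so they may encode any other source of uncertainty. Our results can therefore also be read as a smoothed analysis in the sense of \cite{ST}.

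\paragraph*{Stationary points of nonconvex control problems}
With true, nondegenerate Brownian noise, Markovian forward-backward systems are uniquely solvable on any horizon under standard assumptions. This was shown by Ma, Protter and Yong \cite{MPY} and by Delarue \cite{Delarue}. They use parabolic regularity to write the costate as a Lipschitz function of the state, the \emph{decoupling field}. This idea is our starting point, but the argument does not apply to a finite tree. A finite average of translates has no smoothing effect, and the elementary Lipschitz estimate for the field blows up in finite time. The results of \cite{BZ,JL} on discretized or finite-state systems assume weak coupling or monotonicity.

On the algorithmic side, Reisinger, Stockinger and Zhang \cite{RSZ} prove linear convergence of a policy gradient method to a stationary point. They need a condition such as a short horizon, a large discount or a strongly convex enough control cost. Zhou and Lu \cite{ZL} obtain global convergence of a gradient flow over feedback laws for diffusions. Kim, Ding, Bi and Lavaei \cite{KDBL} compare the local minimizers of a control problem with those of its dynamic programming subproblems.

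Sampled trees have mostly been analyzed through the approximation of optimal values or of distributions \cite{Shapiro,PP}. The stationary points of sampled problems have been studied in the single-stage setting of statistics \cite{MBM,MS}, and sampling can create spurious minimizers when the problem is nonsmooth \cite{WDJ}. We are not aware of an earlier uniqueness result for sampled multistage problems that covers nonconvex data on an arbitrary horizon.

\subsection{The Douglas-Rachford Splitting method}
\label{subsec:drs}

We use the decomposition of \cite{CMP}. Let $\mathcal H$ be the space of families $u=(u^\omega)_{\omega\in\mathcal V_{J-1}}$ of elements of $L^2(0,T;\R^m)$, with $\norm u^2=\sum_\omega\mu_\omega\norm{u^\omega}_2^2$. The controls $(u_\nu)$ of Problem~\ref{pb:main} form the subspace $\mathcal N\subset\mathcal H$ of non-anticipative families. Let $\Phi_\omega$ be the cost along the scenario $\omega$, without the terms $\psi^\nu$, and set
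\[
\phi_1(u)=\sum_\omega\mu_\omega\Phi_\omega(u^\omega),\qquad
\phi_2(u)=\begin{cases}\sum_\nu\mu_\nu\int_{I_\nu}\psi^\nu(u_\nu)\ddt&\text{if }u\in\mathcal N,\\ +\infty&\text{otherwise.}\end{cases}
\]
Problem~\ref{pb:main} is the minimization of $\phi=\phi_1+\phi_2$. The Douglas-Rachford Splitting (DRS) iteration reads
\begin{equation}
\label{eq:drs}
v^{(k)}\in\prox{\gamma\phi_1}(u^{(k)}),\qquad
w^{(k)}=\prox{\gamma\phi_2}(2v^{(k)}-u^{(k)}),\qquad
u^{(k+1)}=u^{(k)}+w^{(k)}-v^{(k)} .
\end{equation}
The first step splits into $S$ deterministic control problems, as in progressive hedging \cite{RW91}, and the second is pointwise in time. The convex theory goes back to Lions and Mercier \cite{LM}. The nonconvex theory was developed in finite dimension by Li and Pong \cite{LP} and by Themelis and Patrinos \cite{TP}, and was extended to optimal control in \cite{CMP}.

\subsection{Contributions and main results}
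\label{subsec:main}

Both results compare $\sigma^2/h$ with the number
\[
\Theta:=1+\frac{\log\log S}{\log N}.
\]

\begin{theo}[Above the threshold]
\label{thm:upper}
Let Assumption~\ref{ass:main} hold. There exist $C_0,\gamma_0>0$, depending only on $n,m,T,M$, with the following property. If
\begin{equation}
\label{eq:threshold}
\sigma^2/h\ \ge\ C_0\,\Theta,
\end{equation}
then the two statements below hold with probability at least $1-S^{-N}$, with $\kappa:=\exp(C_0/\sigma^2)$.
\begin{enumerate}
\item The function $\phi$ has exactly one stationary point $\bar u$, which is its global minimizer, and
\[
\norm{u-\bar u}\le\kappa\,\dist\big(0,\hat\partial\phi(u)\big)\qquad\text{for all }u\in\dom\phi_2 .
\]
\item For every $\gamma\in(0,\gamma_0]$ and every $u^{(0)}\in\dom\phi_2$, the iterates \eqref{eq:drs} are uniquely defined. With $\Delta:=1+\phi(u^{(0)})-\phi(\bar u)$, they satisfy for all $k\ge0$
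\[
\phi(w^{(k)})-\phi(\bar u)\le\Delta\Big(1-\frac\gamma\kappa\Big)^k,\qquad
\norm{w^{(k)}-\bar u}^2\le\frac{\kappa\Delta}\gamma\Big(1-\frac\gamma\kappa\Big)^k .
\]
\end{enumerate}
\end{theo}

\begin{theo}[Below the threshold]
\label{thm:lower}
Consider the scalar instance of Section~\ref{sec:example}, which satisfies Assumption~\ref{ass:main} with $T=2$ and $M=8$, on the uniform $N$-ary tree with $J$ even. There are absolute constants $c_0,C>0$ such that, if $\sigma\ge h$ and
\[
\sigma^2/h\ \le\ c_0\,\Theta,
\]
then with probability at least $1-CJ^{-1/2}$, $\phi$ has at least $2^{S^{1/10}}$ local minimizers that are not global.
\end{theo}

On the uniform $N$-ary tree, $\Theta$ is comparable to $1+\log J/\log N$. For fixed $\sigma$, condition \eqref{eq:threshold} therefore holds as soon as $J$ is large, even with two branches per node. As $\sigma\to0$, the critical number of stages has order $\sigma^{-2}\log(1/\sigma)$ for binary trees, and order $\sigma^{-2}$ when $N\ge J$.

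The form of $\Theta$ has a simple heuristic explanation. Noise needs a time of order $\sigma^2$ to prevent a kink in the value function. During this time a node acquires about $N^{\sigma^2/h}$ descendants. The probability that their samples are jointly atypical is exponentially small in this number, and it has to be compared with $1/S$.

\begin{rema}
The first statement of Theorem~\ref{thm:upper} does not refer to an algorithm: any method whose stationarity residuals tend to zero converges strongly to $\bar u$. The stepsize and the rate do not depend on $J$, $N$ or $S$. On the other hand, the rate deteriorates exponentially as $\sigma\to0$, the constants depend on the dimensions, and each iteration still involves $S$ subproblems. Degenerate and state-dependent disturbances are not covered.
\end{rema}

\subsection{Organization of the paper}

In Section~\ref{sec:fields} we construct approximate decoupling fields, which are made Lipschitz by a truncation at each node. We show that the error bound holds if one particular trajectory stays away from the truncated regions. Section~\ref{sec:proba} proves that this happens with high probability. The convergence of DRS follows in Section~\ref{sec:drs}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:example}, and the technical lemmas are proved in the appendix.

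\section{Truncated decoupling fields}
\label{sec:fields}

The arguments of this section are deterministic. Here and in Section~\ref{sec:proba} we set
\[
s:=\sigma\sqrt h,\qquad z_\nu:=s\,\xi_\nu,\qquad K:=K_0/\sigma^2,\qquad\text{and we assume }\ hK\le\varepsilon .
\]
The constants $K_0\ge M$ (large) and $\varepsilon\le1$ (small) will depend only on $n,m,T,M$. The inequality $hK\le\varepsilon$ then follows from \eqref{eq:threshold} when $C_0$ is large. The letter $C$ denotes constants that depend only on $n,m,T,M$, and not on $K_0$ or $\varepsilon$. Note that $K\ge1$, $h\le s\le1$ and $h/s\le\sqrt{hK}$.

\subsection{The optimality system on one node}

Let $H^\nu(x,u,p)=\ell_0^\nu(u)+\ell_1^\nu(x)+p^\top(f_0^\nu(x)+f_1^\nu(x)u)$ and
\[
a^\nu(q):=\argmin_{u\in\R^m}\ \big\{\ell_0^\nu(u)+\psi^\nu(u)+q^\top u\big\}.
\]
The map $a^\nu$ is $M$-Lipschitz and bounded by $M$. The costate of $u\in\dom\phi_2$ solves $-\dot p_\nu=\nabla_xH^\nu(x_\nu,u_\nu,p_\nu)$ on $I_\nu$. Its final value is $\nabla g^\nu(x_\nu(T))$ at a leaf, and $\sum_c\pi_cp_c(\tau_{j+1})$ at any other node $\nu\in\mathcal V_j$.

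\begin{lemm}
\label{lem:residual}
The function $\phi$ has a minimizer. For $u\in\dom\phi_2$, $\dist(0,\hat\partial\phi(u))$ is the infimum of $\norm r$ over the $r\in\mathcal N$ such that
\begin{equation}
\label{eq:residual}
u_\nu=a^\nu\big(f_1^\nu(x_\nu)^\top p_\nu-r_\nu\big)\quad\text{a.e. on }I_\nu,\text{ for all }\nu .
\end{equation}
\end{lemm}

\begin{proof}
See Appendix~\ref{app:residual}.
\end{proof}

For $|u|\le M$ we have $|\nabla_xH^\nu(x,u,p)|_\infty\le C_1(1+|p|_\infty)$ for some constant $C_1$. Put $P(t):=(1+M)e^{C_1(T-t)}-1$. By Gronwall's lemma, the adjoint equation propagates the bound $|p(t)|_\infty\le P(t)$ backward in time. In particular, every costate satisfies this bound.

Fix $\nu\in\mathcal V_j$. We call $F\colon\R^n\to\R^n$ \emph{admissible} at $\nu$ if $|F|_\infty\le P(\tau_{j+1})$ and each $F^i$ is $K$-Lipschitz. Given $y,z,e\in\R^n$ and $r\in L^2(I_\nu;\R^m)$, consider the system
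\begin{equation}
\label{eq:node}
\left\{
\begin{aligned}
u&=a^\nu\big(f_1^\nu(x)^\top p-r\big),\\
\dot x&=f_0^\nu(x)+f_1^\nu(x)u+z/h,& x(\tau_j)&=y,\\
-\dot p&=\nabla_xH^\nu(x,u,p),& p(\tau_{j+1})&=F(x(\tau_{j+1}))+e .
\end{aligned}
\right.
\end{equation}
Let $\Gamma_\nu$ be the time-$h$ flow of $f_0^\nu$. It is invertible, $\Gamma_\nu$ and $\Gamma_\nu^{-1}$ are $e^{Mh}$-Lipschitz, and $\Gamma_\nu-\mathrm{Id}$ is $Ch$-Lipschitz.

\begin{lemm}
\label{lem:node}
Let $F$ be admissible and let $\varepsilon$ be small enough. For $e=0$, $r=0$ and any $(y,z)$, system \eqref{eq:node} has a unique solution $(x,p,u)$. Set $Y(y,z):=x(\tau_{j+1})$ and $\Lambda(y,z):=p(\tau_j)$.
\begin{enumerate}
\item The maps $Y-y-z$ and $\Lambda-F(Y)$ are $ChK$-Lipschitz in $(y,z)$, and
\[
|\Lambda|_\infty\le P(\tau_j),\qquad|\Lambda-F(Y)|\le Ch,\qquad|Y-\Gamma_\nu(y)-z|\le Ch(1+|z|).
\]
\item Let $(x',p',u')$ solve \eqref{eq:node} with data $(y',z,e,r)$, with $|p'(\tau_{j+1})|_\infty\le P(\tau_{j+1})$. Put $\varrho=\int_{I_\nu}|r|\ddt$. Then
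\begin{align*}
|x'(\tau_{j+1})-Y(y',z)|&\le C(h|e|+\varrho),\\
|p'(\tau_j)-\Lambda(y',z)|&\le(1+ChK)|e|+CK\varrho,\\
|u'(t)-u(t)|&\le C\big(K|y'-y|+|e|+K\varrho+|r(t)|\big).
\end{align*}
\end{enumerate}
\end{lemm}

\begin{proof}
See Appendix~\ref{app:node}.
\end{proof}

\subsection{Construction of the fields and a global error bound}

We define maps $G_\nu$ and $F_\nu$ by backward induction, and we write $Y_\nu,\Lambda_\nu$ for the maps of Lemma~\ref{lem:node} associated with $F_\nu$. At a leaf, $G_\nu=F_\nu=\nabla g^\nu$. At any other node,
\[
G_\nu(y):=\sum_c\pi_c\,\Lambda_c(y,z_c),\qquad
F_\nu^i(y):=\inf_{y'\in\R^n}\big\{G_\nu^i(y')+K|y-y'|\big\}.
\]
The map $F_\nu$ is admissible, because $F_\nu^i$ is $K$-Lipschitz and $\inf G_\nu^i\le F_\nu^i\le G_\nu^i$. By Lemma~\ref{lem:node}, the components of $\Lambda_\nu(\cdot,z)$ and of $G_\nu$ have Lipschitz constants at most $K+ChK^2\le2K$. The quantity $G^i_\nu(y)-G^i_\nu(y')-K|y-y'|$ is at most $ChK^2|y-y'|$, and it can be positive only if $|y-y'|\le2P(0)/K$. Hence
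\begin{equation}
\label{eq:truncerror}
\sup|G_\nu-F_\nu|\le ChK .
\end{equation}

The fields generate a reference trajectory, defined by $\bar y_{o^-}:=x_0$ and $\bar y_\nu:=Y_\nu(\bar y_{\nu^-},z_\nu)$. Let $\bar u=(\bar u_\nu)$ be the corresponding controls in \eqref{eq:node}. Let $\eta:=e^{-C_2K}/J$, where $C_2$ is fixed in the next proof, and define the open set
\[
E_\nu:=\big\{y\in\R^n\ \big|\ |G_\nu(y')-F_\nu(y')|>\eta\,|y'-y|\ \text{ for some }y'\in\R^n\big\}.
\]
At a point outside $E_\nu$ the truncation error vanishes, and it grows with slope at most $\eta$ away from that point.

\begin{prop}
\label{prop:errorbound}
Assume that $\bar y_\nu\notin E_\nu$ for every node $\nu$. Then
\[
\norm{u-\bar u}\le e^{CK}\dist\big(0,\hat\partial\phi(u)\big)\qquad\text{for all }u\in\dom\phi_2 .
\]
Moreover, $\bar u$ is the only stationary point of $\phi$ and is its global minimizer.
\end{prop}

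\begin{proof}
Let $u\in\dom\phi_2$ and $r$ satisfy \eqref{eq:residual}. For $\nu\in\mathcal V_j$, set
\[
y_\nu=x_\nu(\tau_{j+1}),\qquad \zeta_\nu=|y_\nu-\bar y_\nu|,\qquad e_\nu=p_\nu(\tau_{j+1})-F_\nu(y_\nu),\qquad\varrho_\nu=\int_{I_\nu}|r_\nu|\ddt,
\]
with $y_{o^-}=x_0$ and $\zeta_{o^-}=0$. Then $(x_\nu,p_\nu,u_\nu)$ solves \eqref{eq:node} with data $(y_{\nu^-},z_\nu,e_\nu,r_\nu)$. At a leaf $e_\nu=0$, and at any other node
\[
e_\nu=\sum_c\pi_c\big(p_c(\tau_{j+1})-\Lambda_c(y_\nu,z_c)\big)+(G_\nu-F_\nu)(y_\nu).
\]
The last term has norm at most $\eta\zeta_\nu$, since $\bar y_\nu\notin E_\nu$. Lemma~\ref{lem:node} gives
\[
|e_\nu|\le\eta\zeta_\nu+\sum_c\pi_c\big((1+ChK)|e_c|+CK\varrho_c\big),\qquad
\zeta_\nu\le(1+ChK)\zeta_{\nu^-}+C(h|e_\nu|+\varrho_\nu).
\]
Let $e_j:=(\sum_{\nu\in\mathcal V_j}\mu_\nu|e_\nu|^2)^{1/2}$, and define $\zeta_j$ and $\varrho_j$ in the same way. The inequalities of Minkowski and Jensen yield
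\[
e_j\le\eta\zeta_j+(1+ChK)e_{j+1}+CK\varrho_{j+1},\qquad
\zeta_j\le(1+ChK)\zeta_{j-1}+C(he_j+\varrho_j),
\]
with $e_{J-1}=\zeta_{-1}=0$. By the Cauchy-Schwarz inequality, $\sum_j\varrho_j\le\sqrt T\norm r$. Since $(1+ChK)^J\le e^{CTK}$, there is a constant $C'$, independent of $\eta$, such that
\[
\max_je_j\le e^{C'K}\big(\eta J\max_j\zeta_j+\norm r\big),\qquad
\max_j\zeta_j\le e^{C'K}\big(\max_je_j+\norm r\big).
\]
Take $C_2=2C'+1$. Then $e^{2C'K}\eta J\le1/2$, so both maxima are at most $e^{CK}\norm r$. The last estimate of Lemma~\ref{lem:node} now gives
\[
\norm{u-\bar u}^2\le C\sum_jh\big(K^2\zeta_{j-1}^2+e_j^2+K^2\varrho_j^2\big)+C\norm r^2\le e^{CK}\norm r^2 .
\]
The error bound follows from Lemma~\ref{lem:residual}. It shows that every stationary point equals $\bar u$. A minimizer exists and is stationary, which proves the last claim.
\end{proof}

\section{Uniqueness of the stationary point}
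\label{sec:proba}

We now show that the assumption of Proposition~\ref{prop:errorbound} holds with high probability. Subsection~\ref{subsec:mean} proves that the derivatives of the fields are much smaller than $K$ in expectation. Subsection~\ref{subsec:concentration} turns this into a tail bound, and Subsection~\ref{subsec:size} deduces that the sets $E_\nu$ are very small.

The objects $G_\nu$, $F_\nu$, $Y_\nu$, $\Lambda_\nu$ and $E_\nu$ depend only on the disturbances at the strict descendants of $\nu$. We say that they are \emph{determined below $\nu$}. In particular they are independent of $z_\nu$. They are jointly measurable in the space variables and the disturbances, since they are obtained from Picard iterations and from infima and unions that can be restricted to rational points. We measure the size of a random set $X\subset\R^n$ by
\[
\mm(X):=\sup\big\{\E\vol(X\cap Q)\ \big|\ Q\text{ is a unit cube}\big\}\ \le\ \sup_y\PP(y\in X).
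\]

\subsection{Regularity in the mean}
\label{subsec:mean}

Let $\rho$ be the density of $z_\nu$.

\begin{lemm}
\label{lem:density}
There is a deterministic function $\bar\rho\ge\rho$, with $\int\bar\rho\le1+C\sqrt\varepsilon$, such that the following holds for all $\nu$ and $y$. Conditionally on the disturbances below $\nu$, the vector $Y_\nu(y,z_\nu)$ has a density bounded by $\bar\rho(\cdot-\Gamma_\nu(y))$. Moreover, for every random set $X$ determined below $\nu$,
\begin{equation}
\label{eq:hit}
\PP\big(Y_\nu(y,z_\nu)\in X\big)\le Ch^{-n}\,\mm(X).
\end{equation}
\end{lemm}

\begin{proof}
By Lemma~\ref{lem:node}, $z\mapsto Y_\nu(y,z)$ is the identity plus a $ChK$-Lipschitz map. It is therefore a bi-Lipschitz homeomorphism of $\R^n$, with a $(1+ChK)$-Lipschitz inverse. If $Y_\nu(y,z)=\Gamma_\nu(y)+v$, the same lemma gives $|z|\ge(|v|-Ch)_+/(1+Ch)$. By the change of variables formula, we can take
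\[
\bar\rho(v)=\frac{(1+ChK)^n}{(2\pi s^2)^{n/2}}\exp\Big(-\frac{(|v|-Ch)_+^2}{2s^2(1+Ch)^2}\Big).
\]
Polar coordinates give $\int\bar\rho\le1+C(hK+h/s)\le1+C\sqrt\varepsilon$. The suprema of $\bar\rho$ over the cubes of any unit grid add up to at most $Cs^{-n}\le Ch^{-n}$, which implies \eqref{eq:hit}.
\end{proof}

For a bounded deterministic map $\varphi$, let $\mathcal Q_\nu\varphi:=(\rho*\varphi)\circ\Gamma_\nu$.

\begin{lemm}
\label{lem:smoothing}
For any nodes $\nu_1,\dots,\nu_q$ with $1\le q\le J$,
\[
\Lip(\mathcal Q_{\nu_1}\cdots\mathcal Q_{\nu_q}\varphi)\le C\min\Big\{\frac{\sup|\varphi|}{s\sqrt q},\ \Lip(\varphi)\Big\}.
\]
\end{lemm}

\begin{proof}
See Appendix~\ref{app:smoothing}.
\end{proof}

The fields are only Lipschitz, so we work with upper derivatives. Fix an index $i$, a vector $\mathbf e$ of the canonical basis and a sign $\varsigma=\pm1$; there are $2n^2$ such choices. For a Lipschitz map $G$, set
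\[
\mathrm DG(y):=\limsup_{l\to\infty,\ l\in\mathbb N}\ \varsigma\,l\,\big(G^i(y+\mathbf e/l)-G^i(y)\big).
\]
The operation $\mathrm D$ is subadditive and positively homogeneous. On $\Lambda_\nu$ it acts in the first variable. By Lemma~\ref{lem:node}, $Y_\nu(y+\mathbf e/l,z)$ is within $ChK/l$ of $Y_\nu(y,z)+\mathbf e/l$, and $\Lambda_\nu-F_\nu(Y_\nu)$ is $ChK$-Lipschitz. Hence, for all $(y,z)$,
\begin{equation}
\label{eq:chain}
|\mathrm D\Lambda_\nu(y,z)|\le2K,\qquad\mathrm D\Lambda_\nu(y,z)\le\mathrm DF_\nu\big(Y_\nu(y,z)\big)+ChK^2 .
\end{equation}

\begin{lemm}
\label{lem:mean}
For all $\nu$ and $y$, we have $\E\,\mathrm D\Lambda_\nu(y,z_\nu)\le CK\big(K_0^{-1/2}+\sqrt\varepsilon\big)$.
\end{lemm}

\begin{proof}
Let $\bar F_\nu:=\E F_\nu$. Lemma~\ref{lem:node} gives $|\Lambda_c(y,z)-F_c(\Gamma_c(y)+z)|\le ChK(1+|z|)$. Using \eqref{eq:truncerror} and the independence of $z_c$ and $F_c$, we obtain at every node that is not a leaf
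\[
\bar F_\nu=\sum_c\pi_c\,\mathcal Q_c\bar F_c+R_\nu,\qquad\sup|R_\nu|\le ChK .
\]
Substitute this identity repeatedly in $\mathcal Q_\nu\bar F_\nu$. Stop after $q=\lceil1/(hK)\rceil$ substitutions, or earlier if the leaves are reached. The $l$-th substitution produces an average of remainders, each preceded by $l$ operators. The final term is an average of maps that are either bounded by $C$ and preceded by $q+1$ operators, or $M$-Lipschitz. Lemma~\ref{lem:smoothing} gives
\[
\Lip(\mathcal Q_\nu\bar F_\nu)\le\sum_{l=1}^q\frac{ChK}{s\sqrt l}+\frac C{s\sqrt q}+C\le C\Big(\frac{\sqrt{hK}}s+1\Big)\le\frac{CK}{\sqrt{K_0}},
\]
because $\sqrt{hK}/s=K/\sqrt{K_0}\ge1$. The same bound holds for $\rho*\bar F_\nu=(\mathcal Q_\nu\bar F_\nu)\circ\Gamma_\nu^{-1}$. By Rademacher's theorem and dominated convergence,
\[
\E\,\mathrm DF_\nu(\Gamma_\nu(y)+z_\nu)=\mathrm D(\rho*\bar F_\nu)(\Gamma_\nu(y))\le CK/\sqrt{K_0}.
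\]
Conditionally on the disturbances below $\nu$, the densities of $Y_\nu(y,z_\nu)$ and $\Gamma_\nu(y)+z_\nu$ are both bounded by $\bar\rho(\cdot-\Gamma_\nu(y))$. Their $L^1$ distance is thus at most $2(\int\bar\rho-1)\le C\sqrt\varepsilon$. Since $|\mathrm DF_\nu|\le K$, the claim follows from \eqref{eq:chain}.
\end{proof}

Set $b:=1/(8\sqrt n)$. We fix $K_0\ge M/b$ so large, and take $\varepsilon$ so small, that
\begin{equation}
\label{eq:mean}
\E\,\mathrm D\Lambda_\nu(y,z_\nu)\le bK\qquad\text{for all }\nu\text{ and }y .
\end{equation}

\subsection{Concentration over several generations}
\label{subsec:concentration}

When $N$ is small, the average over the children of a node does not concentrate, and several generations must be used. The states reached in these generations are dependent, because the controls depend on the entire subtree. We handle this with a recursion on exponential moments, which costs one factor $\int\bar\rho$ per node.

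Define $B_\nu=B'_\nu=\emptyset$ at the leaves, where $E_\nu=\emptyset$. At the other nodes, set
\[
B_\nu':=\bigcup_c\big\{y\ \big|\ Y_c(y,z_c)\in B_c\big\},\qquad B_\nu:=E_\nu\cup B'_\nu .
\]
These sets are determined below $\nu$. Let $d:=\lfloor\varepsilon/(hK)\rfloor\ge1$.

\begin{lemm}
\label{lem:tail}
If $\varepsilon$ is small enough, then for every node $\nu$ that is not a leaf and every $y$,
\[
\PP\big(y\notin B'_\nu\ \text{ and }\ \mathrm DG_\nu(y)>4bK\big)\le\exp(-b^2N^d/2).
\]
\end{lemm}

\begin{proof}
For $t>0$ and any node $\nu$, let
\[
\mathcal L_\nu(t):=\log\sup_y\ \E\Big[\one_{\{Y_\nu(y,z_\nu)\notin B_\nu\}}\exp\big(t\,\mathrm D\Lambda_\nu(y,z_\nu)/K\big)\Big].
\]

\noindent\textit{Step 1: the recursion.} Suppose that $\nu$ is not a leaf. We have $\mathrm DG_\nu(y)\le\sum_c\pi_c\mathrm D\Lambda_c(y,z_c)$, and the subtrees rooted at the children are independent. Therefore, for every $y$,
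\begin{equation}
\label{eq:product}
\E\Big[\one_{\{y\notin B'_\nu\}}\exp\big(t\,\mathrm DG_\nu(y)/K\big)\Big]\le\exp\sum_c\mathcal L_c(\pi_ct).
\end{equation}
If $y'\notin E_\nu$, then $\mathrm DF_\nu(y')\le\mathrm DG_\nu(y')+\eta$, and $\eta\le1/J\le ChK^2$. By \eqref{eq:chain} and Lemma~\ref{lem:density}, the expectation in the definition of $\mathcal L_\nu(t)$ is at most
\[
e^{ChKt}\int\bar\rho\big(y'-\Gamma_\nu(y)\big)\ \E\Big[\one_{\{y'\notin B'_\nu\}}\exp\big(t\,\mathrm DG_\nu(y')/K\big)\Big]\,\mathrm dy' .
\]
With \eqref{eq:product}, this gives
\begin{equation}
\label{eq:recursion}
\mathcal L_\nu(t)\le C\sqrt\varepsilon+ChKt+\sum_c\mathcal L_c(\pi_ct).
\end{equation}

\noindent\textit{Step 2: small arguments and leaves.} The variable $\mathrm D\Lambda_\nu(y,z_\nu)/K$ lies in $[-2,2]$, and its mean is at most $b$ by \eqref{eq:mean}. Dropping the indicator and applying Hoeffding's lemma \cite{Hoeffding}, we get $\mathcal L_\nu(t)\le bt+2t^2$. At a leaf, \eqref{eq:chain} gives $\mathrm D\Lambda_\nu\le M+ChK^2\le2bK$. Hence
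\begin{equation}
\label{eq:stop}
\mathcal L_\nu(t)\le2bt\qquad\text{if }t\le b/2\text{ or if }\nu\text{ is a leaf}.
\end{equation}

\noindent\textit{Step 3: expansion.} Take $t=bN^d/2$. The \emph{weight} of a strict descendant of $\nu$ is its probability conditionally on $\nu$. Starting from $\sum_c\mathcal L_c(\pi_ct)$, apply \eqref{eq:recursion} at every descendant that has weight greater than $N^{-d}$ and is not a leaf. The nodes at which the expansion stops have total weight $1$, and \eqref{eq:stop} applies to each of them.

The expanded nodes lie fewer than $d$ generations below $\nu$, so their total weight is at most $d$. We also need to count them. A child has at most half the weight of its parent. Among the nodes with weight in $(2^lN^{-d},2^{l+1}N^{-d}]$, none is therefore an ancestor of another, so there are at most $2^{-l}N^d$ of them. Summing over $l\ge0$, at most $2N^d=4t/b$ nodes are expanded. Consequently
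\[
\sum_c\mathcal L_c(\pi_ct)\le\Big(2b+\frac{4C\sqrt\varepsilon}b+ChKd\Big)t\le3bt
\]
for small $\varepsilon$, since $hKd\le\varepsilon$. By \eqref{eq:product} and Markov's inequality, the probability in the statement is at most $e^{-4bt}e^{3bt}=\exp(-b^2N^d/2)$.
\end{proof}

The constant $\varepsilon$ is now fixed.

\subsection{Size of the truncated regions}
\label{subsec:size}

Let $A_\nu$ be the set of points where $G_\nu$ is not differentiable, or where $|\nabla G_\nu^i|>K/2$ for some $i$. The next lemma is a maximal function estimate of the kind used in Lipschitz truncation \cite{AF}.

\begin{lemm}
\label{lem:maximal}
At every node that is not a leaf, $\mm(E_\nu)\le C(K/\eta^2)^n\,\mm(A_\nu)$.
\end{lemm}

\begin{proof}
Suppose that each point of a random set $X$ is the center of a ball of radius at most $R$ in which a random set $X'$ occupies at least a fraction $\theta$ of the volume, with $R$ and $\theta$ deterministic. Vitali's covering lemma gives $\vol(X\cap Q)\le5^n\theta^{-1}\vol(X'\cap(Q+B(0,R)))$ for every cube $Q$. Hence
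\begin{equation}
\label{eq:vitali}
\mm(X)\le C\theta^{-1}(1+R)^n\,\mm(X').
\end{equation}
We apply this twice, with the open set $O:=\{G_\nu\ne F_\nu\}$ as an intermediate.

Let $y\in O$. There are $i$ and $y'$ such that $G^i_\nu(y)-G_\nu^i(y')>Kt$, where $t=|y-y'|\in(0,C]$. Since $G^i_\nu$ is $2K$-Lipschitz, we have $G^i_\nu(y+v)-G^i_\nu(y'+v)>3Kt/4$ whenever $|v|<t/16$. Along the segment $[y+v,y'+v]$, the slope of $G^i_\nu$ is at most $K/2$ outside $A_\nu$ and at most $2K$ on $A_\nu$. The segment thus meets $A_\nu$ in a set of length at least $t/8$. Integrating over $v$ and using Fubini's theorem, we get
\[
\vol\big(A_\nu\cap B(y,2t)\big)\ge\tfrac18\vol B(0,t/16).
\]
By \eqref{eq:vitali}, $\mm(O)\le C\,\mm(A_\nu)$.

Now let $y\in E_\nu$, choose $y'$ as in the definition of $E_\nu$, and put $t=|y'-y|$. If $t=0$, then $O$ contains a small ball centered at $y$. Otherwise, $t\le C/\eta$ by \eqref{eq:truncerror}. The map $G_\nu-F_\nu$ is $3\sqrt nK$-Lipschitz, so $O\cap B(y,2t)$ contains $B(y',\eta t/(3\sqrt nK))$. By \eqref{eq:vitali}, $\mm(E_\nu)\le C(K/\eta^2)^n\mm(O)$.
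\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:upper}]
Let $\nu$ be a node that is not a leaf. At almost every point of $A_\nu$, one of the $2n^2$ quantities $\mathrm DG_\nu$ exceeds $K/(2\sqrt n)=4bK$. Lemma~\ref{lem:tail} and \eqref{eq:hit} give
\[
\mm(A_\nu)\le\mm(B'_\nu)+2n^2e^{-b^2N^d/2},\qquad\mm(B'_\nu)\le Ch^{-n}\sum_c\mm(B_c).
\]
Since $K\le1/h=J/T$, the factors $h^{-n}$ and $(K/\eta^2)^n$ are at most $e^{CJ}$. With Lemma~\ref{lem:maximal}, we obtain
\[
\mm(B_\nu)\le e^{CJ}\Big(e^{-b^2N^d/2}+\sum_c\mm(B_c)\Big).
\]
By induction from the leaves, $\mm(B_o)\le2S\,e^{CJ^2}e^{-b^2N^d/2}$. Using \eqref{eq:hit} at the root and $J\le C\log S$, we find
\[
\PP(\bar y_o\in B_o)\le\exp\big(C(\log S)^2-b^2N^d/2\big).
\]
Under \eqref{eq:threshold}, we have $d\ge\varepsilon\sigma^2/(2K_0h)\ge C_3\Theta$, with $C_3=\varepsilon C_0/(2K_0)$. Hence $N^d\ge(N\log S)^{C_3}$. As $N\log S\ge2$, the last probability is at most $\exp(-N\log S)=S^{-N}$ when $C_0$ is large enough.

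If $\bar y_\nu\notin B_\nu$, then $\bar y_\nu\notin E_\nu$, and $\bar y_c\notin B_c$ for every child $c$. On the event $\{\bar y_o\notin B_o\}$, the assumption of Proposition~\ref{prop:errorbound} is therefore satisfied. The error bound holds with the constant $\kappa_1:=\exp(CK_0/\sigma^2)$, which is at most $\kappa$ for large $C_0$.
\end{proof}

\section{Convergence of the DRS method}
\label{sec:drs}

We combine the error bound with the decrease of the Douglas-Rachford envelope of \cite{PSB,TP}, following the classical scheme of Luo and Tseng \cite{LT}. The iterates are localized as in \cite[Section~3]{CMP}, but scenario by scenario, so that the constants do not depend on the tree. Put $R=M\sqrt T$. Every $w\in\dom\phi_2$ satisfies $\norm{w^\omega}_2\le R$ for all $\omega$.

\begin{lemm}
\label{lem:scenario}
There is $L\ge1$, depending only on $n,m,T,M$, such that for every $\omega$ and all disturbances:
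\begin{enumerate}
\item $\nabla\Phi_\omega$ is $L$-Lipschitz on $\{\norm u_2\le R+2\}$;
\item $\Phi_\omega(v)\ge\Phi_\omega(u)-L\norm{v-u}_2$ whenever $\norm u_2\le R+2$ and $v\in L^2(0,T;\R^m)$.
\end{enumerate}
\end{lemm}

\begin{proof}
See Appendix~\ref{app:scenario}.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:upper}]
Let $\gamma\le\gamma_0:=1/(4L^2)$. We work on the event where the error bound holds with the constant $\kappa_1$.

\medskip\noindent\textit{Part 1: localization.} Suppose that $\norm{u^\omega}_2\le R+1$. By Lemma~\ref{lem:scenario}, the function $\Phi_\omega+\frac1{2\gamma}\norm{\cdot-u^\omega}_2^2$ exceeds its value at $u^\omega$ outside the closed ball of center $u^\omega$ and radius $2L\gamma\le1$. On this ball it is continuous and strongly convex. It thus has a unique global minimizer $v^\omega$, which lies in the ball and satisfies $u^\omega=v^\omega+\gamma\nabla\Phi_\omega(v^\omega)$. The next iterate $w^\omega+u^\omega-v^\omega$ again has norm at most $R+1$.

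By induction, the iterates are uniquely defined and satisfy
\begin{equation}
\label{eq:implicit}
u^{(k)}=v^{(k)}+\gamma\nabla\phi_1(v^{(k)}).
\end{equation}
They stay in the convex set $\{u\mid\max_\omega\norm{u^\omega}_2\le R+2\}$. This set contains $\dom\phi_2$, and $\nabla\phi_1$ is $L$-Lipschitz on it.

\medskip\noindent\textit{Part 2: decrease of the envelope.} Let $\theta_k:=\norm{w^{(k)}-v^{(k)}}$ and
\[
\mathcal E_k:=\min_w\Big\{\phi_2(w)+\phi_1(v^{(k)})+\sclr{\nabla\phi_1(v^{(k)}),w-v^{(k)}}+\frac1{2\gamma}\norm{w-v^{(k)}}^2\Big\}.
\]
By \eqref{eq:implicit}, the minimum is attained at $w^{(k)}$. Since $\gamma L\le1/4$,
\begin{equation}
\label{eq:sandwich}
\phi(w^{(k)})+\frac{3\theta_k^2}{8\gamma}\le\mathcal E_k\le\phi(w)+\frac5{8\gamma}\norm{w-v^{(k)}}^2\qquad\text{for all }w\in\dom\phi_2 .
\end{equation}
From \eqref{eq:drs} and \eqref{eq:implicit}, we have $w^{(k)}-v^{(k+1)}=\gamma(\nabla\phi_1(v^{(k+1)})-\nabla\phi_1(v^{(k)}))$. This implies $\norm{w^{(k)}-v^{(k+1)}}\le\theta_k/3$. Applying \eqref{eq:sandwich} at step $k+1$ with $w=w^{(k)}$, we obtain
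\begin{equation}
\label{eq:decrease}
\mathcal E_{k+1}\le\phi(w^{(k)})+\frac{5\theta_k^2}{72\gamma}\le\mathcal E_k-\frac{\theta_k^2}{4\gamma}.
\end{equation}
Applying it at step $0$ with $w=u^{(0)}$ gives $\mathcal E_0\le\phi(u^{(0)})+\frac52L^2\gamma\le\phi(\bar u)+\Delta$.

\medskip\noindent\textit{Part 3: linear rate.} The optimality condition for $w^{(k)}$ shows that
\[
r:=\gamma^{-1}(v^{(k)}-w^{(k)})+\nabla\phi_1(w^{(k)})-\nabla\phi_1(v^{(k)})\in\hat\partial\phi(w^{(k)}),\qquad\norm r\le2\theta_k/\gamma .
\]
Hence $\norm{w^{(k)}-\bar u}\le2\kappa_1\theta_k/\gamma$. The convexity of $\phi_2$ gives
\[
\phi(w^{(k)})-\phi(\bar u)\le\sclr{r,w^{(k)}-\bar u}+\tfrac L2\norm{w^{(k)}-\bar u}^2 .
\]
With \eqref{eq:sandwich}, we get $\mathcal E_k-\phi(\bar u)\le C\kappa_1^2\theta_k^2/\gamma^2$. By \eqref{eq:decrease}, the gap $\mathcal E_k-\phi(\bar u)$ is multiplied at each step by at most $1-\gamma/(C\kappa_1^2)$. By \eqref{eq:sandwich}, this gap bounds both $\phi(w^{(k)})-\phi(\bar u)$ and $\gamma\norm{w^{(k)}-\bar u}^2/(11\kappa_1^2)$. We conclude by increasing $C_0$ so that $\kappa\ge\max(C,11)\kappa_1^2$.
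\end{proof}

\section{An example below the threshold}
\label{sec:example}

This section proves Theorem~\ref{thm:lower}. We show that, below the threshold, many subtrees are almost free of noise for long enough to create a kink in the value function.

\paragraph*{Optimal control problem}
Take $n=m=1$, $T=2$, $x_0=0$, and
\[
f_0=0,\qquad f_1=1,\qquad\ell_0(u)=\tfrac12u^2,\qquad\ell_1=0,\qquad g(x)=-|x|+|x|\,(1-2|x|)_+^2 .
\]
Let $\psi^\nu$ be the indicator of $\{0\}$ before time $1$, and the indicator of $[-1,1]$ after time $1$. The function $g$ is $2$-Lipschitz and has an $8$-Lipschitz derivative. It satisfies $g(x)\ge-|x|$, with equality for $|x|\ge1/2$.

The problem splits into separate \emph{subproblems} on $[1,2]$, one for each node $\alpha\in\mathcal V_{J/2}$. The initial state $X_\alpha$ of a subproblem is the sum of the $z_\nu=s\xi_\nu$ over the strict ancestors of $\alpha$, where $s=\sigma\sqrt h$ as before. In this section all constants are absolute, and we set
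\[
d:=1+\Big\lfloor\frac{\log\log S}{2\log N}\Big\rfloor,\qquad\delta:=dh .
\]
Then $\Theta/3\le d\le C\log J$ and $N^{d-1}\le\sqrt{\log S}$. Taking $c_0\le1/3$, we have $\sigma^2\le3c_0\delta$ and $s\le\delta$. By enlarging $C$ in the theorem, we may assume that $J$ is large. In particular $\delta\le1/4$.

\paragraph*{Quiet subtrees}
Let $\nu\in\mathcal V_{J/2+d-1}$, so that $I_\nu$ ends at time $1+\delta$. Let $V_\nu(y)$ be the optimal cost on $[1+\delta,2]$, conditionally on $\nu$ and starting from the state $y$, plus the constant $(1-\delta)/2$. These functions are $2$-Lipschitz. Each $V_\nu$ is determined below $\nu$, so they are independent and identically distributed.

\begin{lemm}
\label{lem:wedge}
We have $\E\sup_{|y|\le2\delta}\big|V_\nu(y)+|y|\big|\le C\sqrt{c_0}\,\delta$.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:wedge}.
\end{proof}

Let $\mathcal U$ be the class of $2$-Lipschitz functions $U$ on $[-2\delta,2\delta]$ such that $\big|U(y)+|y|\big|\le\delta/100$. Fix $c_0$ so that $V_\nu\in\mathcal U$ with probability at least $1/2$. Rounding the values on a grid of mesh proportional to $h$ shows that $\mathcal U$ is covered by $e^{Cd}$ uniform balls of radius $h/2000$ with centers in $\mathcal U$. There is therefore a deterministic $U\in\mathcal U$ such that the event
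\begin{equation}
\label{eq:close}
\sup_{|y|\le2\delta}|V_\nu(y)-U(y)|\le h/2000
\end{equation}
has probability at least $e^{-Cd}$.

We call $\alpha\in\mathcal V_{J/2}$ \emph{quiet} if two conditions hold. First, $|z_\nu|\le h/(4000d)$ at every node of the first $d$ generations of its subtree, $\alpha$ included. Second, \eqref{eq:close} holds at every node of the last of these generations. These are at most $3N^{d-1}$ independent events. Each has probability at least $e^{-Cd}$, because $s\le dh$. Thus
\begin{equation}
\label{eq:quiet}
\PP(\alpha\text{ is quiet})\ge\exp\big(-C\log J\,\sqrt{\log S}\big).
\end{equation}

\begin{lemm}
\label{lem:spurious}
There is a deterministic interval $I\subset[-\delta,\delta]$ of length $h/400$ with the following property. If $\alpha$ is quiet and $X_\alpha\in I$, then the subproblem at $\alpha$ has a local minimizer that is not global.
\end{lemm}

\begin{proof}
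\textit{Step 1: a deterministic model.} For $|x|\le\delta/40$ and $|a|\le1$, let
\[
R(x,a):=\tfrac12\delta a^2+U(x+\delta a),\qquad R^\pm(x):=\min_{\pm a\in[0,1]}R(x,a).
\]
Since $U\in\mathcal U$, we have $R(x,a)\ge-0.41\delta$ for $|a|\le1/2$. For $\pm a\in[1/2,1]$, $R(x,a)$ is within $\delta/100$ of $\delta(a^2/2-|a|)\mp x$. It follows that $|R^\pm(x)+\delta/2\pm x|\le\delta/100$, and in particular $R^\pm(x)\le-0.465\delta$. Distinguishing the cases $|a|\le1/2$ and $|a|\ge1/2$, we obtain
\begin{equation}
\label{eq:barrier}
R(x,a)+\tfrac12ha^2\ge R^\pm(x)+0.055h\qquad\text{for }\pm a\in[0,1].
\end{equation}
The function $R^--R^+$ is $4$-Lipschitz. It is negative at $-\delta/40$ and at least $0.03h$ at $\delta/40$. Hence there is an interval $I\subset[-\delta/40,\delta/40]$ of length $h/400$ on which
\begin{equation}
\label{eq:gap}
0.01h\le R^--R^+\le0.02h .
\end{equation}

\noindent\textit{Step 2: comparison with the subproblem.} Let $\alpha$ be quiet and $x=X_\alpha\in I$. For $|v|\le1$, let $\Psi(v)$ be the optimal value of the subproblem when the time average of $u_\alpha$ is required to equal $v$, plus $(1-\delta)/2$. Consider such a control and a scenario, and let $a$ be the time average of the control on $[1,1+\delta]$ along this scenario. Then
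\[
\tfrac12\int_1^{1+\delta}u^2\ddt=\tfrac12\delta a^2+\tfrac12\int_1^{1+\delta}(u-a)^2\ddt\ge\tfrac12\delta a^2+\tfrac12h(v-a)^2 .
\]
The state at time $1+\delta$ is within $h/4000$ of $x+\delta a$, so the value of $V_\nu$ at this state is within $h/1000$ of $U(x+\delta a)$. Averaging over the scenarios gives the first inequality below. A control that is constant on $[1,1+\delta]$ and optimal afterwards gives the second:
\[
\min_{|a|\le1}\big\{R(x,a)+\tfrac12h(v-a)^2\big\}-0.001h\ \le\ \Psi(v)\ \le\ R(x,v)+0.001h .
\]
For $v\le0\le a$ we have $(v-a)^2\ge a^2$. Together with \eqref{eq:barrier} and \eqref{eq:gap}, this yields
\[
\Big|\inf_{v\le0}\Psi(v)-R^-(x)\Big|\le0.001h,\qquad\Psi(0)\ge R^-(x)+0.034h,\qquad\inf_v\Psi(v)\le R^-(x)-0.009h .
\]
The constraint $\int u_\alpha\le0$ is weakly closed, so the cost has a minimizer under this constraint. By the first two inequalities, this minimizer satisfies $\int u_\alpha<0$. It is therefore a local minimizer of the subproblem. By the first and third inequalities, it is not global.
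\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j=\lfloor J/4\rfloor$. The final state $y_\nu$ of a node $\nu\in\mathcal V_j$ is centered, with variance at most $\sigma^2$. We apply Chebyshev's inequality at each node, and then Markov's inequality. With probability at least $1-2J^{-1/2}$, at least $N^j/2\ge S^{1/5}$ of these nodes satisfy $|y_\nu|\le\sigma J^{1/4}$. Condition on the disturbances up to generation $j$, assume that this is the case, and choose one descendant $\alpha\in\mathcal V_{J/2}$ of each such node.

The increment $X_\alpha-y_\nu$ is a centered Gaussian variable with variance in $[\sigma^2/4,\sigma^2]$. It is independent of the event that $\alpha$ is quiet. Since $h\le\sigma$, we have $\delta\le d\sigma\le\sigma J^{1/4}$. The conditional probability of $\{X_\alpha\in I\}$ is thus at least $e^{-C\sqrt J}$.

The events $\{X_\alpha\in I\text{ and }\alpha\text{ is quiet}\}$ are conditionally independent. By \eqref{eq:quiet} and $\log S\ge(J-1)\log2$, each has probability at least $S^{-1/20}$ for large $J$. By Chebyshev's inequality, at least $S^{3/20}/2\ge S^{1/10}+1$ of them occur, with probability at least $1-4S^{-3/20}$.

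In each of the corresponding subproblems, select either a global minimizer or the local minimizer of Lemma~\ref{lem:spurious}. Select a global minimizer in all the other subproblems. Each selection is a local minimizer of $\phi$, and only one of them is global. This gives at least $2^{S^{1/10}+1}-1\ge2^{S^{1/10}}$ non-global local minimizers.
\end{proof}

\section{Appendix}

We give here the proofs that were postponed in the previous sections.

\subsection{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}

The domain of $\phi_2$ is bounded and nonempty. The dynamics are affine in the control, so weak convergence of the controls implies uniform convergence of the states. The control costs are convex and lsc. Thus $\phi$ is weakly sequentially lsc and has a minimizer; see also \cite[Subsection~4.1]{CMP}.

Since $\phi_2=+\infty$ outside $\mathcal N$, the sets $\partial\phi_2(u)$ and $\hat\partial\phi(u)$ are invariant under translation by $\mathcal N^\perp$. The distance from $0$ to $\hat\partial\phi(u)$ can therefore be computed over $r\in\mathcal N$.

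If the scenario $\omega$ passes through $\nu$, then $\nabla\Phi_\omega(u^\omega)=\nabla\ell_0^\nu(u_\nu)+f_1^\nu(x_\nu)^\top p^\omega$ on $I_\nu$. Here $p^\omega$ solves the adjoint equation along $\omega$, with final value $\nabla g^\omega(x_\omega(T))$. The projection onto $\mathcal N$ averages over the scenarios through $\nu$. The adjoint equation is affine in $p$, with coefficients common to these scenarios, so the average of $p^\omega$ is $p_\nu$.

Hence $r\in\mathcal N$ belongs to $\hat\partial\phi(u)$ if and only if the family $r_\nu-\nabla\ell_0^\nu(u_\nu)-f_1^\nu(x_\nu)^\top p_\nu$ belongs to $\partial\phi_2(u)$. By the interchange of minimization and integration \cite[Theorem~14.60]{RW98}, this means that it lies in $\partial\psi^\nu(u_\nu(t))$ for every $\nu$ and almost every $t$. This is \eqref{eq:residual}.

\subsection{Proof of Lemma~\ref{lem:node}}
\label{app:node}

Given a control with $|u|\le M$, solve the state equation forward, solve the adjoint equation backward from $F(x(\tau_{j+1}))$, and return $a^\nu(f_1^\nu(x)^\top p)$. The costate satisfies $|p(t)|_\infty\le P(t)$. By Gronwall's lemma, a change $\delta u$ of the control changes $x$ by at most $Ch\norm{\delta u}_\infty$, and $p$ by at most $ChK\norm{\delta u}_\infty$. For small $\varepsilon$ the map is a contraction in $L^\infty$, which gives existence and uniqueness.

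The two bounds on $\Lambda$ follow from $|p(t)|_\infty\le P(t)$ and $|\dot p|\le C$. Let $x^\circ$ be the trajectory of $f_0^\nu$ issued from $y$. Gronwall's lemma gives $|x-x^\circ|\le C(h+|z|)$, so
\[
|Y-\Gamma_\nu(y)-z|\le\int_{I_\nu}\big|f_0^\nu(x)-f_0^\nu(x^\circ)+f_1^\nu(x)u\big|\ddt\le Ch(1+|z|).
\]

Next, compare $(x,p,u)$ with a solution $(x',p',u')$ that has data $(y',z',e,r)$ and satisfies $|p'(\tau_{j+1})|_\infty\le P(\tau_{j+1})$. Denote the differences by $\delta$, and set $A=\sup|\delta x|$, $B=\sup|\delta p|$ and
\[
Z=\sup_t\Big|\delta x(t)-\delta y-\frac{t-\tau_j}h\,\delta z\Big|+\sup_t\big|\delta p(t)-\delta p(\tau_{j+1})\big| .
\]
The controls and the costates are bounded. Therefore $|\delta u(t)|\le C(A+B+|r(t)|)$, and integrating the equations gives $Z\le C(hA+hB+\varrho)$. The boundary conditions give
\[
A\le|\delta y|+|\delta z|+Z,\qquad B\le\sqrt nKA+|e|+Z .
\]
Substituting these bounds and absorbing the term $ChKZ$, we obtain
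\[
Z\le C\big(hK(|\delta y|+|\delta z|)+h|e|+\varrho\big).
\]
For $e=0$ and $r=0$, this is the Lipschitz estimate in the first statement. For $\delta y=\delta z=0$, the bounds on $A$ and $B$ give the first two estimates in the second statement. For $\delta z=0$, the bound on $\delta u$ gives the third.

\subsection{Proof of Lemma~\ref{lem:smoothing}}
\label{app:smoothing}

Each operator multiplies Lipschitz constants by at most $e^{Mh}$, which gives the second bound. For the first, we use a discrete version of the coupling by change of measure of \cite{ATW}.

We have $\mathcal Q_{\nu_1}\cdots\mathcal Q_{\nu_q}\varphi(y)=\E\varphi(X_q)$, where $X_0=y$, $X_l=\Gamma_{\nu_l}(X_{l-1})+z_l$, and the $z_l$ are independent with density $\rho$. Given $y'$, set $X_l'=X_l+(1-l/q)(y'-y)$. Then $X'_0=y'$, $X'_q=X_q$ and
\[
X'_l=\Gamma_{\nu_l}(X'_{l-1})+z_l+v_l,\qquad|v_l|\le(1/q+Ch)|y'-y|\le C|y'-y|/q,
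\]
where $v_l$ is a function of $X'_{l-1}$. The relative entropy of the law of $X'$ with respect to the law of the original chain started at $y'$ is
\[
\sum_{l=1}^q\frac{\E|v_l|^2}{2s^2}\le\frac{C|y'-y|^2}{qs^2}.
\]
By Pinsker's inequality, the laws at time $q$ of the chains started at $y$ and $y'$ are within $C|y'-y|/(s\sqrt q)$ in total variation. The first bound follows.

\subsection{Proof of Lemma~\ref{lem:scenario}}
\label{app:scenario}

Let $\norm u_2\le R+2$, let $v$ be arbitrary, and let $\delta x$ be the difference of the associated states. The disturbances cancel, so $|\delta\dot x|\le C(1+|u|)|\delta x|+M|v-u|$. Gronwall's lemma gives $\norm{\delta x}_\infty\le C\norm{v-u}_2$. The state costs are $M$-Lipschitz. The control cost is convex, and its gradient at $u$ has norm at most $C$. This proves the second statement.

Now let also $\norm v_2\le R+2$. By Gronwall's lemma, both costates are bounded by $C$. Their difference satisfies $|\delta p(T)|\le M|\delta x(T)|$ and
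\[
|\delta\dot p|\le C(1+|u|)(|\delta p|+|\delta x|)+C|v-u| .
\]
Thus $\norm{\delta p}_\infty\le C\norm{v-u}_2$. The first statement follows from the formula for $\nabla\Phi_\omega$ in Appendix~\ref{app:residual}.

\subsection{Proof of Lemma~\ref{lem:wedge}}
\label{app:wedge}

There are $J'=(1-\delta)/h>d$ stages after $\nu$. Let $\Av$ denote the average over the scenarios through $\nu$, the disturbances being fixed. Let $\Av_i$ be the conditional average given the first $i$ of these stages. Let $W$ be the sum of the $z$'s after $\nu$ along a scenario, and $W_i=\Av_iW$.

For a fixed scenario, $W_i$ is the sum of the first $i$ disturbances and of a centered Gaussian variable with variance at most $s^2\sum_{l\ge1}N^{-l}\le s^2$. Hence, for $1\le i\le i'\le\min(2i,J')$,
\begin{equation}
\label{eq:moments}
\E|W_0|\le s,\qquad\E\Av W^2\le\sigma^2,\qquad\E\Av|W_d|\le Cs\sqrt d,\qquad\E\Av(W_{i'}-W_i)^4\le Cs^4i^2 .
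\end{equation}

\noindent\textit{Part 1: upper bound.} Use the constant control $1$ if $y\ge0$, and $-1$ otherwise. A Taylor expansion of $g$ at $y\pm(1-\delta)$ gives
\[
V_\nu(y)+|y|\le|W_0|+4\Av W^2 .
\]
The right-hand side does not depend on $y$, and its expectation is at most $s+4\sigma^2\le C\sqrt{c_0}\,\delta$.

\medskip\noindent\textit{Part 2: lower bound.} Fix $y$ and a feasible control. Let $\chi\in\{-1,1\}$ be the sign of the final state. Put $q_i=\Av_i\chi$ and
\[
\beta_i:=\Av(1-q_i^2)=\Av|\chi-q_i| .
\]
The sequence $(\beta_i)$ is nonincreasing. We have $g(x(T))\ge-\chi\,(y+W+\int u)$. The control during stage $i$ depends only on the first $i$ stages, and $u^2/2-q_iu+1/2\ge(1-q_i^2)/2$. The cost of the control, plus $(1-\delta)/2$, is therefore at least
\begin{equation}
\label{eq:dual}
-|y|-\Av[\chi W]+\frac h2\sum_{i=1}^{J'}\beta_i .
\end{equation}
For the integers $l\ge0$ such that $i_l:=2^ld<J'$, set $Z_l=W_{\min(2i_l,J')}-W_{i_l}$. Then $W=W_d+\sum_lZ_l$. The martingale property and the inequalities of H\"older and Young give
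\[
\Av[\chi Z_l]=\Av[(\chi-q_{i_l})Z_l]\le2\beta_{i_l}^{3/4}(\Av Z_l^4)^{1/4}\le\frac{hi_l}4\,\beta_{i_l}+C\,\frac{\Av Z_l^4}{(hi_l)^3}.
\]
The intervals $(i_l/2,i_l]$ are disjoint, and each contains at least $i_l/2$ integers. Hence $\sum_li_l\beta_{i_l}/2\le\sum_i\beta_i$. Inserting these bounds in \eqref{eq:dual} and minimizing over the control, we find
\[
V_\nu(y)+|y|\ge-\Av|W_d|-C\sum_l\frac{\Av Z_l^4}{(hi_l)^3}.
\]
The right-hand side does not depend on $y$. By \eqref{eq:moments} and $\sigma^2\le3c_0\delta$, the expectation of its absolute value is at most
\[
C\sigma\sqrt\delta+C\sum_{l\ge0}\frac{\sigma^4}{2^l\delta}\le C\sqrt{c_0}\,\delta .
\]
Together with Part 1, this proves the lemma.

\end{document}
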